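\documentclass[12pt]{iopart}

\usepackage{amsfonts}
\usepackage{iopams}
\usepackage{braket}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title[Sharp lower bounds on average entanglement capacity]{Sharp asymptotic lower bounds on average entanglement capacity under local and reflection positive filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\vspace{9pt}
\begin{indented}
\item[]
\end{indented}

\begin{abstract}
The constant $\pi^2/3-11/4$ is the largest limiting value of the average capacity of entanglement over the Hilbert-Schmidt ensemble. We show that it is also the smallest limiting value over two infinite-dimensional families of ensembles. The states are obtained by applying a filter of bounded norm to a Gaussian random state, and the two subsystem dimensions grow proportionally. For local filters with arbitrary limiting spectra, we determine the exact region of possible pairs formed by the limiting capacity and the slope of the Page curve. Its lower boundary is the Hilbert-Schmidt curve, which is reached only by filters of flat spectrum. In particular, the capacity at the top of the Page curve is at least $\pi^2/3-11/4$. For equal dimensions, we prove the same bound for reflection positive filters, local or not, and characterize equality. An example shows that no positive bound holds if both locality and reflection positivity are dropped.
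\end{abstract}

\vspace{2pc}
\noindent{\it Keywords}: quantum entanglement, entanglement capacity, Page curve, Hilbert-Schmidt ensemble, reflection positivity, random matrix theory

\maketitle

\section{Introduction}
The capacity of entanglement~\cite{Yao10,Boer19} is the variance of the modular Hamiltonian, whose mean is the von Neumann entropy. For random states it has been computed one ensemble at a time. Wei~\cite{Wei22} obtained exact formulas for its average over the Hilbert-Schmidt and Bures-Hall ensembles. For large subsystems of fixed dimension difference, these tend to $\pi^2/3-11/4$ and $\pi^2/6-1$, respectively. The limiting Hilbert-Schmidt capacity at any dimension ratio is given in~\cite{Kawabata21,Okuyama21}. It peaks at the same point as Page's entropy~\cite{Page93}, which has led to its use as a probe of the Page transition. Fermionic Gaussian states are treated in~\cite{BNP21,HW23}, and random states in an energy shell in~\cite{Arias26}. Since the fermionic limit had been proposed as a critical value~\cite{BNP21}, it was asked in~\cite{Wei22} whether the two constants above admit an interpretation of a similar kind.

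A Bures-Hall state is a Hilbert-Schmidt state to which a local operator has been applied, and it is observed in~\cite{Wei22} that this raises the capacity. It is then natural to ask how far the capacity can be lowered by applying other operators, which we call filters. Locally filtered states also describe random tensor networks and black hole models with non-flat spectra. Their limiting entanglement spectrum is known to be a free multiplicative convolution~\cite{Cheng22,Wang22}, which is evaluated numerically in~\cite{Wang22}. We are not aware of a sharp lower bound on the capacity of such states. The lower bounds studied in~\cite{KST26} concern the different setting of conformal interfaces.

In this work we prove two such bounds, for filters of bounded norm and in the limit of large, proportional dimensions. For local filters, the capacity is at least that of the Hilbert-Schmidt ensemble at the same slope of the Page curve, and every larger value occurs. For reflection positive filters on subsystems of equal dimensions, the capacity is at least $\pi^2/3-11/4$. The Hilbert-Schmidt constant is therefore a critical value in a precise sense: it is the least capacity with which a locally filtered ensemble can pass through its Page transition. This interpretation does not involve the distinction between integrable and chaotic systems discussed in~\cite{BNP21}.

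Several of our tools are standard. We derive the matrix Dyson equation~\cite{HRS07} by the Gaussian method of~\cite{PS11}, and use a matrix form of the variational principle in~\cite{AEK19}. Our formula for the Page curve is a probabilistic reading of the multiplicativity of Voiculescu's $S$-transform~\cite{Voiculescu87}. It is close to the formulas of Haagerup and M\"oller~\cite{HM13}, who express fractional and logarithmic moments through that transform. The comparison of variances through quantile functions comes from the theory of dispersive order~\cite{SS07}. The new ingredients are the two inequalities~(\ref{eq:key}) and~(\ref{eq:ode}).

Section~\ref{sec:result} defines the ensembles and states the results, and section~\ref{sec:proof} contains the proofs. Open questions are collected in section~\ref{sec:con}, and some elementary formulas in appendix A.

\section{Problem formulation and main results}\label{sec:result}
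Let $A$ and $B$ be subsystems of dimensions $m$ and $n$, and let $\Ket{\psi}\in\mathbb{C}^m\otimes\mathbb{C}^n$ have independent standard complex Gaussian coefficients. A \emph{filtered random state} and its reduced density matrix are
\begin{equation}\label{eq:state}
\Ket{\varphi}=\Sigma^{1/2}\Ket{\psi},\qquad \rho_A=\frac{\tr_B\Ket{\varphi}\Bra{\varphi}}{\Braket{\varphi|\varphi}}.
\end{equation}
Throughout, the filter $\Sigma$ is a deterministic operator on $\mathbb{C}^m\otimes\mathbb{C}^n$ with
\begin{equation}\label{eq:bdd}
\tr\Sigma=mn,\qquad 0\leq\Sigma\leq MI,
\end{equation}
where the constant $M$ is arbitrary but independent of the dimensions. In terms of the eigenvalues $\lambda_i$ of $\rho_A$, the entropy and the capacity are
\begin{equation}
S_1=-\sum_{i=1}^m\lambda_i\ln\lambda_i,\qquad C=\sum_{i=1}^m\lambda_i\ln^2\lambda_i-S_1^2.
\end{equation}
We work in the regime
\begin{equation}\label{eq:lim}
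N=\sqrt{mn}\to\infty,\qquad \frac12\ln\frac mn\to\tau\in\mathbb{R}.
\end{equation}
Increasing $\tau$ moves degrees of freedom from $B$ to $A$ at a fixed total dimension.

The choice $\Sigma=I$ is the Hilbert-Schmidt ensemble. With $c=\e^{-2|\tau|}$, its entropy behaves as $\ln N-|\tau|-c/2$, so that its slope in $\tau$ has absolute value $1-c$. Its capacity tends to~\cite{Kawabata21,Okuyama21}
\begin{equation}\label{eq:Phi}
\Phi(c)=-1-\frac{3c}{2}-\frac{c^2}{4}+\left(c-\frac1c\right)\ln(1-c)+2\,\mathrm{Li}_2(c).
\end{equation}
This function increases from $\Phi(0)=0$ to $\Phi(1)=\pi^2/3-11/4\approx0.540$.

We call the filter \emph{local} if
\begin{equation}\label{eq:local}
\Sigma=\Sigma_A\otimes\Sigma_B,\qquad \tr\Sigma_A=m,\qquad\tr\Sigma_B=n.
\end{equation}
In this case we assume that the empirical spectral distributions of $\Sigma_A$ and $\Sigma_B$ converge weakly to $\nu_A$ and $\nu_B$. These may be any compactly supported probability measures on $[0,\infty)$ of mean one. Such a measure is \emph{flat} if its support contains only one nonzero point, as happens for a multiple of a projector.

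To each such measure $\nu$ we attach a random variable $X_\nu$ by
\begin{equation}\label{eq:X}
\PP\left(X_\nu>\ln p_\nu(g)\right)=\frac{p_\nu(g)}{g},\qquad p_\nu(g)=\int\frac{ga}{1+ga}\dd\nu(a),\qquad g>0.
\end{equation}
This defines a law, because $p_\nu(g)$ increases from $0$ to $1-\nu(\{0\})$ while $p_\nu(g)/g$ decreases from $1$ to $0$. Below, a function of $t\in(0,1)$ is regarded as a random variable under the uniform measure, with variance $\VV$ and covariance $\Cov$.

\begin{prop}\label{p1}
Consider local filters satisfying~(\ref{eq:bdd}). Let $X_A$ and $X_B$ be independent variables attached to $\nu_A$ and $\nu_B$ by~(\ref{eq:X}), and let $x(t)$ be the quantile function of
\begin{equation}\label{eq:min}
X=\min\left(X_A+\tau,\,X_B-\tau\right).
\end{equation}
Then, in the regime~(\ref{eq:lim}),
\begin{eqnarray}
\EE[S_1]-\ln N&\longrightarrow&\cS(\tau)=1+\EE[X],\label{eq:S}\\
\EE[C]&\longrightarrow&\cC(\tau)=\VV\left[x(t)-\ln(1-t)\right]-\frac{\pi^2}{3}.\label{eq:C}
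\end{eqnarray}
The slope of the Page curve $\cS$ is
\begin{equation}\label{eq:slope}
\cS'(\tau)=1-2\,\PP\left(X_B-\tau<X_A+\tau\right),
\end{equation}
which decreases continuously and strictly from $1$ to $-1$.
\end{prop}

Proposition~\ref{p1} is proved in section~\ref{sec:page}. It shows that $\cS$ has a unique maximizer $\tau_{\rm P}$, which we call the \emph{Page point}. Our first main result describes all possible pairs of slope and capacity.

\begin{prop}\label{p2}
For local filters satisfying~(\ref{eq:bdd}), with any limiting spectra $\nu_A$ and $\nu_B$, and for every $\tau\in\mathbb{R}$,
\begin{equation}\label{eq:main}
\cC(\tau)\geq\Phi\left(1-|\cS'(\tau)|\right).
\end{equation}
Equality holds if and only if $\nu_A$ and $\nu_B$ are both flat. Conversely, for every $b\in(-1,1)$, each number in $[\Phi(1-|b|),\infty)$ is the value of $\cC(\tau)$ for some $\nu_A$, $\nu_B$ and $\tau$ with $\cS'(\tau)=b$.
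\end{prop}

The proof is given in section~\ref{sec:local}. Setting $\tau=\tau_{\rm P}$, or using the bound $\Phi(c)\geq c-c^2/2$ from appendix A, gives the following.

\begin{coro}\label{c}
Under the assumptions of proposition~\ref{p2}, the capacity at the Page point satisfies
\begin{equation}\label{eq:pagept}
\cC(\tau_{\rm P})\geq\frac{\pi^2}{3}-\frac{11}{4},
\end{equation}
with equality if and only if $\nu_A$ and $\nu_B$ are flat. Moreover, $2\,\cC(\tau)+\cS'(\tau)^2\geq1$ for every $\tau$.
\end{coro}

The entropy and the capacity are thus not independent indicators for these ensembles. Wherever the Page curve departs from the slopes $\pm1$, the modular Hamiltonian must fluctuate by a definite amount.

\begin{remark}
For $m=n$, the Bures-Hall ensemble has $\Sigma_B=I$ and $\Sigma_A\propto(I+U)(I+U)^\dagger$, where $U$ is Haar distributed~\cite{Osipov10}. Then $\nu_A$ is the arcsine law on $[0,2]$ and $p_{\nu_A}(g)=1-(1+2g)^{-1/2}$. At $\tau=0$ this gives $\PP(X>\ln p)=2(1-p)^3/(2-p)$, and a beta integral yields, for small $\epsilon$,
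\begin{equation}
\int_0^1\e^{\epsilon\left(x(t)-\ln(1-t)\right)}\dd t=\frac{2^{-\epsilon}\,\Gamma(1+\epsilon)\,\Gamma(2-3\epsilon/2)}{(1-\epsilon)\,\Gamma(2-\epsilon/2)}.
\end{equation}
Hence $\cS(0)=-\ln2$ and $\cC(0)=\pi^2/6-1\approx0.645$, in agreement with~\cite{Wei22}. The slope is $3-4\ln2$, where the bound~(\ref{eq:main}) is about $0.507$. The Bures-Hall ensemble therefore lies in the interior of the allowed region.
\end{remark}

We next allow the filter to couple the two subsystems. For $m=n$, it is called \emph{reflection positive} if
\begin{equation}\label{eq:RP}
\tr\left(\Sigma\,(O\otimes\overline{O})\right)\geq0\qquad\textrm{for every $m\times m$ matrix $O$},
\end{equation}
where the bar denotes entrywise conjugation. A state with independent coefficients is of this kind exactly when its matrix of variances is positive semidefinite. Another standard example~\cite{FILS78} is $\Sigma\propto\e^{-H}$, where
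\begin{equation}
H=H_0\otimes I+I\otimes\overline{H_0}-\sum_{j\geq1} H_j\otimes\overline{H_j}
\end{equation}
and the $H_j$ are Hermitian. It satisfies~(\ref{eq:bdd}) if the norm of $H$ stays bounded.

\begin{prop}\label{p3}
For $m=n\to\infty$ and any sequence of reflection positive filters satisfying~(\ref{eq:bdd}),
\begin{equation}\label{eq:RPb}
\liminf_{m\to\infty}\EE[C]\geq\frac{\pi^2}{3}-\frac{11}{4}.
\end{equation}
The average capacity converges to $\pi^2/3-11/4$ if and only if the marginal $\Sigma_A=\tr_B(\Sigma)/n$ is asymptotically flat, in the sense that
\begin{equation}\label{eq:flat}
\frac1m\tr\Sigma_A^3-\left(\frac1m\tr\Sigma_A^2\right)^2\longrightarrow0.
\end{equation}
\end{prop}

Proposition~\ref{p3} is proved in section~\ref{sec:RP}. The passage to the limit is needed, since the Hilbert-Schmidt average is below $\pi^2/3-11/4$ in every finite dimension~\cite{Okuyama21,Wei22}. Some structural assumption on the filter is needed as well.

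\begin{remark}\label{r2}
Fix $c\in(0,1)$. On each subsystem choose a diagonal projector $\Pi$ whose rank is asymptotically the fraction $c/(1+c)$ of the dimension, and let
\begin{equation}
\Sigma\propto\Pi\otimes(I-\Pi)+(I-\Pi)\otimes\Pi.
\end{equation}
This filter satisfies~(\ref{eq:bdd}). The state is a direct sum of two Hilbert-Schmidt states whose weights tend to $1/2$. Up to a constant, its Page curve is the mean of two Hilbert-Schmidt curves shifted by $\pm\frac12\ln c$. It is even and concave, and so is maximal at $\tau=0$. There the two summands have the same limiting nonzero spectrum, and $\EE[C]\to\Phi(c)$. This limit takes every value in $(0,\pi^2/3-11/4)$. Hence locality cannot be dropped from corollary~\ref{c}, and symmetry under the exchange of $A$ and $B$ cannot replace reflection positivity in proposition~\ref{p3}.
\end{remark}

\section{Derivation of capacity bounds}\label{sec:proof}
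Section~\ref{sec:r} reduces the average capacity to a resolvent on the negative real axis. The three propositions are then proved in turn.

\subsection{Capacity and resolvent relations}\label{sec:r}
Let $Y$ be the $m\times n$ coefficient matrix of $N^{-1/2}\Ket{\varphi}$, so that $\rho_A=YY^\dagger/\tr(YY^\dagger)$ and $\EE[\tr(YY^\dagger)]=N$. We write $\|P\|$ for the operator norm, and set $\av{P}=\tr(P)/N$ and $\|P\|_2^2=\av{P^\dagger P}$. For $z\in\mathbb{R}$ and $\theta=\e^z$, define
\begin{equation}
\fl R=\left(I+\theta YY^\dagger\right)^{-1},\qquad\widetilde R=\left(I+\theta Y^\dagger Y\right)^{-1},\qquad\sigma_N(z)=\theta^{-1}\EE\av{I-R}.
\end{equation}
The two lemmas below assume only~(\ref{eq:bdd}) and~(\ref{eq:lim}).

\begin{lemma}\label{l1}
Every sequence of filters has a subsequence along which $\sigma_N$ converges pointwise. Any such limit $\sigma$ decreases continuously and strictly from $1$ to $0$. The function $Z$ defined by $\sigma(Z(t))=1-t$ is square integrable on $(0,1)$, and along the subsequence
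\begin{equation}\label{eq:l1}
\EE[S_1]-\ln N\longrightarrow\int_0^1Z(t)\dd t,\qquad\EE[C]\longrightarrow\VV[Z]-\frac{\pi^2}{3}.
\end{equation}
\end{lemma}
\textit{Proof.}~~Since $\Sigma\leq MI$, adding a suitable independent centered Gaussian matrix to $Y$ gives $\sqrt{M/N}$ times a standard Gaussian matrix. Jensen's inequality then shows that each moment of $\|Y\|$ is bounded uniformly in $N$.

Let $y_i$ be the nonzero eigenvalues of $YY^\dagger$, and put $\Lambda_k=N^{-1}\sum_iy_i\ln^ky_i$ for $k=0,1,2$. Then
\begin{equation}\label{eq:Lam}
S_1-\ln N=\ln\Lambda_0-\frac{\Lambda_1}{\Lambda_0},\qquad C=\frac{\Lambda_2}{\Lambda_0}-\frac{\Lambda_1^2}{\Lambda_0^2}.
\end{equation}
As a function of the singular value $\sqrt y$, each term $y\ln^ky$ has a derivative bounded by a constant times $1+y$. The map $\Ket{\psi}\mapsto Y$ is $\sqrt{M/N}$-Lipschitz in the Frobenius norm. The Gaussian Poincar\'e inequality therefore bounds the variance of $\Lambda_k$ by $O(N^{-2})$. Outside an event of probability $O(N^{-3/2})$, each $\Lambda_k$ is within $N^{-1/4}$ of its mean. These means are bounded, and $\EE[\Lambda_0]=1$. Both quantities in~(\ref{eq:Lam}) are always $O(N)$, so their averages are obtained, up to $o(1)$, by replacing each $\Lambda_k$ with its mean.

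Define a random variable $K_N$ by $\EE[f(K_N)]=N^{-1}\EE\left[\sum_iy_if(-\ln y_i)\right]$. We have shown that $\EE[S_1]-\ln N$ and $\EE[C]$ are its mean and variance up to $o(1)$. Its tails are uniformly exponential, because
\begin{equation}
\EE\left[\e^{K_N}\right]\leq\frac mN,\qquad\EE\left[\e^{-K_N}\right]\leq\frac mN\,\EE\left[\|Y\|^4\right].
\end{equation}
Let $L$ be an independent logistic variable, with $\PP(L>z)=1/(1+\e^z)$. It has mean zero and variance $\pi^2/3$, and
\begin{equation}
\PP(K_N+L>z)=\frac1N\,\EE\left[\sum_i\frac{y_i}{1+\theta y_i}\right]=\sigma_N(z).
\end{equation}
By tightness, subsequential limits of $\sigma_N$ exist, and each has the form $\PP(K+L>z)$ with $K$ independent of $L$. Such a function is continuous and strictly decreasing, and $Z$ is the quantile function of $K+L$. The tail bounds give convergence of the first two moments, which proves lemma~\ref{l1}.

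\medskip
For deterministic matrices $P$ of the appropriate size, define the linear maps
\begin{equation}
\eta(P)=\EE\left[YPY^\dagger\right],\qquad\widetilde\eta(P)=\EE\left[Y^\dagger PY\right].
\end{equation}
They preserve positivity and are adjoint to each other for the trace inner product.

\begin{lemma}\label{l2}
For fixed $z$,
\begin{equation}\label{eq:dyson}
\left(I+\theta\,\eta(\EE[\widetilde R])\right)\EE[R]=I-\mathcal{E},\qquad\|\mathcal{E}\|_2=O(1/N).
\end{equation}
The same holds with $R$ and $\widetilde R$ exchanged and $\eta$ replaced by $\widetilde\eta$.
\end{lemma}
\textit{Proof.}~~We have $I-R=\theta YY^\dagger R$. Varying $Y^\dagger$ in a direction $P$, with $Y$ held fixed, changes $Y^\dagger R$ to first order by $PR-\theta Y^\dagger RYPR=\widetilde RPR$. Complex Gaussian integration by parts thus gives $\EE[YY^\dagger R]=\EE[\eta(\widetilde R)R]$. This is~(\ref{eq:dyson}) with
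\begin{equation}
\mathcal{E}=\theta\,\EE\left[\eta\left(\widetilde R-\EE[\widetilde R]\right)R\right].
\end{equation}
The map $Y\mapsto\widetilde R$ is $\sqrt\theta$-Lipschitz in the Frobenius norm, and $\eta(P)_{ik}=N^{-1}\sum_{j,l}\Sigma_{ij,kl}P_{jl}$. By the Poincar\'e inequality, the variance of $\eta(\widetilde R)_{ik}$ is at most a constant times $\theta MN^{-3}\sum_{j,l}|\Sigma_{ij,kl}|^2$. Since $\tr\Sigma^2\leq MN^2$, these variances sum to $O(1/N)$. Together with $\|R\|\leq1$, this bounds $\mathcal{E}$. The same argument applies to $Y^\dagger$, which proves lemma~\ref{l2}.

\subsection{Page curve of local filters}\label{sec:page}
We prove proposition~\ref{p1}, starting with the property of the laws~(\ref{eq:X}) on which the lower bound rests.

\begin{lemma}\label{l3}
The variable $X_\nu$ has a density that is positive on $(-\infty,\ln r)$ and zero elsewhere, where $r=1-\nu(\{0\})$. If $F_\nu$ is its distribution function, then $\e^{-x}F_\nu(x)$ is nonincreasing on $\mathbb{R}$ and bounded by $\int a^2\dd\nu(a)$. On $(-\infty,\ln r)$, this function is constant if $\nu$ is flat and strictly decreasing otherwise.
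\end{lemma}
\textit{Proof.}~~Write $p=p_\nu(g)$. Both $p$ and $p/g$ have nonzero derivatives in $g$, which gives the first claim. At $x=\ln p$ we have $\e^{-x}F_\nu(x)=1/p-1/g$. This tends to $\int a^2\dd\nu$ as $g\to0$, and its derivative in $g$ is $1/g^2-p'/p^2$. The Cauchy-Schwarz inequality for the probability measure $a\dd\nu(a)$ gives
\begin{equation}
p'=\int\frac{a\dd\nu(a)}{(1+ga)^2}\geq\left(\int\frac{a\dd\nu(a)}{1+ga}\right)^2=\frac{p^2}{g^2},
\end{equation}
with equality exactly when $\nu$ is flat. For $x\geq\ln r$ we have $F_\nu=1$. This proves lemma~\ref{l3}.

\medskip
By local unitary invariance we may take $\Sigma_A$ and $\Sigma_B$ diagonal. Then $\eta(P)=\Sigma_A\av{\Sigma_BP}$ and $\widetilde\eta(P)=\Sigma_B\av{\Sigma_AP}$. Take a subsequence as in lemma~\ref{l1} and fix $z$. Pass to a further subsequence along which
\begin{equation}
\frac1m\EE\left[\tr(\Sigma_AR)\right]\to\alpha,\qquad\frac1n\EE\left[\tr(\Sigma_B\widetilde R)\right]\to\beta.
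\end{equation}
Put $g_A=\e^{z-\tau}\beta$ and $g_B=\e^{z+\tau}\alpha$. By lemma~\ref{l2}, $\|\EE[R]-(I+g_A\Sigma_A)^{-1}\|_2\to0$, and similarly for $\widetilde R$. Therefore
\begin{equation}
\fl\alpha=\int\frac{a\dd\nu_A(a)}{1+g_Aa},\qquad\beta=\int\frac{a\dd\nu_B(a)}{1+g_Ba},\qquad\sigma(z)=\e^{\tau-z}g_A\alpha=\alpha\beta.
\end{equation}
In particular $\alpha,\beta>0$. With $x=z+\ln\sigma(z)$ we have $p_{\nu_A}(g_A)=g_A\alpha=\e^{x-\tau}$ and $p_{\nu_B}(g_B)=g_B\beta=\e^{x+\tau}$. By~(\ref{eq:X}), $\alpha=\PP(X_A+\tau>x)$ and $\beta=\PP(X_B-\tau>x)$. Multiplying these gives
\begin{equation}
\sigma(z)=\PP\left(X>z+\ln\sigma(z)\right).
\end{equation}
At $z=Z(t)$ this reads
\begin{equation}\label{eq:Z}
Z(t)=x(t)-\ln(1-t).
\end{equation}
The limit does not depend on the subsequence, so~(\ref{eq:S}) and~(\ref{eq:C}) follow from lemma~\ref{l1}. Differentiating~(\ref{eq:S}) under the expectation gives~(\ref{eq:slope}). Finally, $X_B-X_A$ has a positive density on $\mathbb{R}$ by lemma~\ref{l3}. This proves proposition~\ref{p1}.

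\subsection{Lower bound for local filters}\label{sec:local}
We now prove proposition~\ref{p2}. Let $u$ and $v$ be the distribution functions of $X_A+\tau$ and $X_B-\tau$. The distribution function of $X$ is $t=1-(1-u)(1-v)$, and
\begin{equation}
\cS'(\tau)=1-2s,\qquad s=\int(1-u)\dd v.
\end{equation}
The idea is to compare $(u,v)$ with a flat pair that crosses it at a point chosen to match the mean of the flat pair.

\medskip\noindent\textit{Step 1: the reference pair.}~~On the half-line where $t<1$, the continuous function
\begin{equation}
\ln\frac{\max(u,v)}{(1-u)(1-v)}+\frac{\min(u,v)}{2\max(u,v)}
\end{equation}
runs from $-\infty$ to $+\infty$. Let $x_*$ be one of its zeros. Denote the values at $x_*$ by $u_*$, $v_*$ and $t_*$, and put $\sigma_*=1-t_*=(1-u_*)(1-v_*)$. Exchanging $u$ and $v$ preserves $Z$ and $|1-2s|$, so we may assume that $c=v_*/u_*\in(0,1]$. Then
\begin{equation}\label{eq:pin}
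u_*=\sigma_*\e^{-c/2}.
\end{equation}
It follows that $u_*\leq1-u_*$ and $1-\sigma_*\leq(1+c)u_*\leq2\e^{-1/2}\sigma_*$. Hence
\begin{equation}\label{eq:num}
u_*\leq\frac12,\qquad4\sigma_*\geq\frac95.
\end{equation}

Translating $x$ changes neither $s$ nor $\VV[Z]$, so we arrange that $\e^{x_*}=u_*$. From now on $u$, $v$ and $t$ are written as functions of $w=\e^x$. The reference pair is
\begin{equation}\label{eq:ref}
\fl u_0=\min(w,1),\qquad v_0=\min(cw,1),\qquad t_0=1-(1-u_0)(1-v_0).
\end{equation}
It agrees with $(u,v)$ at $w=u_*$. By lemma~\ref{l3}, $u/w$ and $v/w$ are nonincreasing, so
\begin{eqnarray}
u\geq u_0,\quad v\geq v_0,\quad t_0\leq t\leq t_*&\qquad&\textrm{for }w\leq u_*,\label{eq:left}\\
u\leq u_0,\quad v\leq v_0,\quad t_*\leq t\leq t_0&\qquad&\textrm{for }w\geq u_*.\label{eq:right}
\end{eqnarray}
Let $Z_0$ be the function~(\ref{eq:Z}) of the reference pair. By appendix A, it has mean $-c/2$ and variance $\Phi(c)+\pi^2/3$. By~(\ref{eq:pin}), $Z_0(t_*)=-c/2$. We will prove
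\begin{equation}\label{eq:key}
\Cov(Z-Z_0,Z_0)\geq\gamma\left(s-\frac c2\right),\qquad\gamma=\Phi'(c).
\end{equation}
The only property of $\gamma$ needed for this is the following consequence of~(\ref{eq:A2}):
\begin{equation}\label{eq:gam}
0\leq\gamma\leq(1-c)\left(1+\frac c2\right)\leq1.
\end{equation}

\medskip\noindent\textit{Step 2: the two sides of~(\ref{eq:key}) as integrals.}~~Define
\begin{equation}
T(\xi)=\int_\xi^1\left(Z_0(\xi')+\frac c2\right)\dd\xi',\qquad0\leq\xi\leq1.
\end{equation}
Then $T(0)=T(1)=0$ and $T'(t_*)=0$. At $\xi=t_0(w)$ with $0<w<1$, we have
\begin{equation}
Z_0(\xi)-\ln\frac{\xi}{1-\xi}=-\ln(1+c-cw),
\end{equation}
which is increasing. Thus $T''(\xi)\leq-1/(\xi(1-\xi))\leq-4$. This has two consequences. First, the difference between $T$ and the binary entropy $h$ is concave and vanishes at both ends, so
\begin{equation}\label{eq:Th}
T(\xi)\geq h(\xi)=-\xi\ln\xi-(1-\xi)\ln(1-\xi).
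\end{equation}
Second, whenever $\xi$ lies between $\xi_0$ and $t_*$,
\begin{equation}\label{eq:Tq}
T(\xi)-T(\xi_0)\geq2|\xi-\xi_0|\left(|\xi-t_*|+|\xi_0-t_*|\right).
\end{equation}

The difference $Z(\xi)-Z_0(\xi)$ is the integral of $\mathbf{1}\{t(w)<\xi\}-\mathbf{1}\{t_0(w)<\xi\}$ against $\mathrm{d}w/w$. Fubini's theorem therefore gives
\begin{equation}
\Cov(Z-Z_0,Z_0)=\int_0^\infty\left(T(t)-T(t_0)\right)\frac{\dd w}{w}.
\end{equation}
The integrand is nonnegative by~(\ref{eq:left}), (\ref{eq:right}) and~(\ref{eq:Tq}). Now set
\begin{eqnarray}
\delta=v-v_0,\quad\hat t=1-(1-u_0)(1-v)&\qquad&\textrm{for }w\leq u_*,\\
\delta=u_0-u,\quad\hat t=1-(1-u)(1-v_0)&\qquad&\textrm{for }w\geq u_*.
\end{eqnarray}
Then $\delta\geq0$, and $\hat t$ lies between $t_0$ and $t$. Hence
\begin{equation}\label{eq:cov}
\Cov(Z-Z_0,Z_0)\geq\int_0^{1/c}G(w)\dd w,\qquad G(w)=\frac{T(\hat t)-T(t_0)}{w}.
\end{equation}

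For the other side of~(\ref{eq:key}), we use~(\ref{eq:left}) and~(\ref{eq:right}) and integrate by parts. The boundary terms vanish because $v-v_0$ is zero at $0$, $u_*$ and $\infty$. This gives
\begin{eqnarray}
\fl\int_0^{u_*}(1-u)\dd v\leq\int_0^{u_*}(1-u_0)\dd v=\int_0^{u_*}(1-u_0)\dd v_0+\int_0^{u_*}\delta\dd w,\\
\fl\int_{u_*}^\infty(1-u)\dd v\leq\int_{u_*}^\infty(1-u)\dd v_0=\int_{u_*}^\infty(1-u_0)\dd v_0+c\int_{u_*}^{1/c}\delta\dd w.
\end{eqnarray}
Since $\int(1-u_0)\dd v_0=c/2$, adding the two lines yields
\begin{equation}\label{eq:area}
s-\frac c2\leq\int_0^{u_*}\delta\dd w+c\int_{u_*}^{1/c}\delta\dd w.
\end{equation}
We compare~(\ref{eq:cov}) and~(\ref{eq:area}) on three intervals, using a different monotonicity of $\delta$ on each.

\medskip\noindent\textit{Step 3: the interval $0<w<u_*$.}~~Here
\begin{equation}
\fl\hat t-t_0=(1-w)\delta\geq(1-u_*)\delta,\qquad t_*-t_0\geq t_*-\hat t\geq(u_*-w)(1-v_*).
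\end{equation}
By~(\ref{eq:Tq}), $G\geq4\sigma_*(u_*-w)\delta/w$. The function $\delta/w=v/w-c$ is nonincreasing, so its integral against $u_*-2w$ over this interval is nonnegative. Using~(\ref{eq:num}) and~(\ref{eq:gam}), we obtain
\begin{equation}\label{eq:I1}
\int_0^{u_*}G\dd w\geq4\sigma_*\int_0^{u_*}\delta\dd w\geq\gamma\int_0^{u_*}\delta\dd w.
\end{equation}

\medskip\noindent\textit{Step 4: the interval $u_*<w<1$.}~~Put $\kappa=(w-u_*)/(1-u_*)$. Here $t_0-\hat t=(1-cw)\delta$, and
\begin{eqnarray}
t_0-t_*&\geq&\sigma_*-(1-w)(1-v_*)=\sigma_*\kappa,\\
\hat t-t_*&\geq&\sigma_*-(1-u_*)(1-cw)=c\,\sigma_*\kappa\,\frac{1-u_*}{1-cu_*}\geq\frac{c\,\sigma_*\kappa}{2-c},
\end{eqnarray}
where the last step uses $u_*\leq1/2$. By~(\ref{eq:Tq}) and~(\ref{eq:num}),
\begin{equation}\label{eq:Gq}
G\geq\frac{9}{5(2-c)}\,q(w)\,\delta,\qquad q(w)=\kappa\left(\frac1w-c\right).
\end{equation}
The function $q$ is concave, since $(1-u_*)q=1+cu_*-cw-u_*/w$. Its mean over $[w_0,1]$ equals $\int_0^1q(w_0+\xi(1-w_0))\dd\xi$, which is concave in $w_0$. This mean is therefore smallest at $w_0=1$ or at $w_0=u_*$. In the first case it equals $1-c$. In the second case, since $w\leq(1+\kappa)/2$, it is at least
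\begin{equation}
\int_0^1\kappa\left(\frac{2}{1+\kappa}-c\right)\dd\kappa=2-2\ln2-\frac c2\geq\frac35-\frac c2.
\end{equation}
The function $\delta=w(1-u/w)$ is nonnegative and nondecreasing, so its superlevel sets are intervals ending at $1$. Integrating over the levels gives
\begin{equation}\label{eq:layer}
\int_{u_*}^1q\,\delta\dd w\geq\min\left(1-c,\,\frac35-\frac c2\right)\int_{u_*}^1\delta\dd w.
\end{equation}
By~(\ref{eq:gam}), $c(2-c)\gamma\leq c(1-c)(4-c^2)/2$. The last expression is at most $3(1-c)/2$, and it is also at most $2c(1-c)$. Moreover,
\begin{equation}
\frac95\left(\frac35-\frac c2\right)-2c(1-c)=2\left(c-\frac{29}{40}\right)^2+\frac{23}{800}>0.
\end{equation}
Hence $c(2-c)\gamma$ is at most $9/5$ times the minimum in~(\ref{eq:layer}). Together with~(\ref{eq:Gq}), this gives
\begin{equation}\label{eq:I2}
\int_{u_*}^1G\dd w\geq c\gamma\int_{u_*}^1\delta\dd w.
\end{equation}

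\medskip\noindent\textit{Step 5: the interval $1<w<1/c$.}~~This interval is empty if $c=1$. Otherwise put $y=1-cw\in(0,1-c)$. Here $t_0=1$, $\delta=1-u\leq1$ and $\hat t=1-\delta y$. By~(\ref{eq:Th}), the symmetry and concavity of $h$, and~(\ref{eq:A5}),
\begin{equation}
G\geq\frac{h(\delta y)}{w}\geq c\,\delta\,\frac{h(y)}{1-y}\geq c\,\delta\left(3y-\frac32y^2\right).
\end{equation}
Both $\delta$ and $3y-3y^2/2$ are nonincreasing in $w$. The mean of the latter over the interval is $(1-c)(1+c/2)\geq\gamma$. Chebyshev's integral inequality now gives
\begin{equation}\label{eq:I3}
\int_1^{1/c}G\dd w\geq c\gamma\int_1^{1/c}\delta\dd w.
\end{equation}
Adding~(\ref{eq:I1}), (\ref{eq:I2}) and~(\ref{eq:I3}), and using~(\ref{eq:cov}) and~(\ref{eq:area}), proves~(\ref{eq:key}).

\medskip\noindent\textit{Step 6: the bound and the case of equality.}~~Expand the variance of $Z=Z_0+(Z-Z_0)$ and apply~(\ref{eq:key}). Since $\Phi$ is concave, $\Phi'(c)\geq0$ and $2s\geq1-|1-2s|$, we find
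\begin{eqnarray}
\cC(\tau)&\geq&\Phi(c)+\Phi'(c)(2s-c)+\VV[Z-Z_0]\nonumber\\
&\geq&\Phi\left(1-|1-2s|\right)+\VV[Z-Z_0].
\end{eqnarray}
This proves~(\ref{eq:main}). If equality holds there, then $Z-Z_0$ is constant. The constant is zero because $Z(t_*)=Z_0(t_*)$, so $t=t_0$. By~(\ref{eq:left}), this forces $u=w$ and $v=cw$ for $w\leq u_*$, and lemma~\ref{l3} shows that both measures are flat. Conversely, a flat pair has the form~(\ref{eq:ref}) up to a translation and an exchange. It has $|1-2s|=1-c$ and capacity $\Phi(c)$, so equality holds.

\medskip\noindent\textit{Step 7: all larger values occur.}~~For $\ell>0$, let $\nu_\ell$ have density $1/(\ell a^2)$ on $[1,\e^\ell]$, with the remaining mass at zero. Let $\nu_0$ be the unit mass at $1$. These measures have mean one, and
\begin{equation}\label{eq:fam}
\frac{p_{\nu_\ell}(g)}{g}=\int_0^1\frac{\dd\xi}{1+g\e^{\ell\xi}}.
\end{equation}
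Take $\nu_A=\nu_B=\nu_\ell$, and let $\tau_\ell$ be the unique point of slope $b$. By~(\ref{eq:fam}), the law of $X_{\nu_\ell}$ is weakly continuous in $\ell\geq0$. The strict monotonicity of~(\ref{eq:slope}) then makes $\tau_\ell$ continuous. Lemma~\ref{l3} gives $X_{\nu_\ell}\leq0$ and $F_{\nu_\ell}(x)\leq\e^{\ell+x}$, so $x(t)$ varies continuously in $L^2(0,1)$. Thus $\cC(\tau_\ell)$ is continuous in $\ell$, and it equals $\Phi(1-|b|)$ at $\ell=0$.

For $g=\e^{-r\ell}$ with $0<r<1$, the integral~(\ref{eq:fam}) tends to $r$ as $\ell\to\infty$. Hence $X_{\nu_\ell}/\ell$ converges in law to the uniform distribution on $(-1,0)$. The probability that the minimum~(\ref{eq:min}) lies in an interval of given length therefore tends to zero, uniformly in the interval and in $\tau$. It follows that $\VV[x(t)]\to\infty$. The two terms in~(\ref{eq:Z}) are both increasing in $t$, so $\VV[Z]\geq\VV[x(t)]$ and $\cC(\tau_\ell)\to\infty$. The intermediate value theorem finishes the proof of proposition~\ref{p2}.

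\subsection{Lower bound for reflection positive filters}\label{sec:RP}
We prove proposition~\ref{p3}, where $m=n=N$. The left side of~(\ref{eq:RP}) equals $N\tr(O\,\eta(O^\dagger))$. Reflection positivity thus says that
\begin{equation}\label{eq:psd}
\av{P^\dagger\eta(P)}\geq0\qquad\textrm{for every matrix $P$}.
\end{equation}
In particular $\eta$ is self-adjoint, so $\widetilde\eta=\eta$. The Gaussian matrices $Y$ and $Y^\dagger$ then have the same law, and $\EE[\widetilde R]=\EE[R]$. Note also that $\eta(I)=\Sigma_A\leq MI$ and $\av{\Sigma_A}=1$.

\medskip\noindent\textit{Step 1: the deterministic equation.}~~By~(\ref{eq:psd}), the function $\av{W-\ln W+\theta W\eta(W)/2}$ on positive definite matrices has a positive definite Hessian. It diverges at the boundary and at infinity. It therefore has a unique minimizer $W$, which is smooth in $z$ and solves
\begin{equation}\label{eq:W}
W^{-1}=I+\theta V,\qquad V=\eta(W).
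\end{equation}
The matrix $V$ is positive semidefinite, nonzero, and commutes with $W$. Also $W\leq I$.

For any $0<Q\leq I$, put $\Delta=Q-W$ and
\begin{equation}
D(Q)=I+\theta\eta(Q)-Q^{-1}=\theta\eta(\Delta)+W^{-1}\Delta Q^{-1}.
\end{equation}
By~(\ref{eq:psd}), $\av{\Delta\,D(Q)}\geq\|W^{-1/2}\Delta Q^{-1/2}\|_2^2\geq\|\Delta\|_2^2$. Therefore
\begin{equation}\label{eq:stab}
\|Q-W\|_2\leq\|D(Q)\|_2.
\end{equation}
For $Q=\EE[R]$, lemma~\ref{l2} gives $D(Q)=-\mathcal{E}Q^{-1}$. Operator convexity of the inverse gives $Q^{-1}\leq\EE[R^{-1}]\leq(1+\theta M)I$. Consequently, for each $z$,
\begin{equation}\label{eq:om}
\sigma_N(z)-\omega(z)\longrightarrow0,\qquad\omega(z)=\theta^{-1}\av{I-W}=\av{W\eta(W)}.
\end{equation}

\medskip\noindent\textit{Step 2: a differential inequality.}~~The Cauchy-Schwarz inequality for the form~(\ref{eq:psd}), applied to $I$ and $W$, gives $\av{V}\leq\sqrt\omega$. As $0<\omega=\av{VW}<\av V$, it follows that $0<\omega<1$. We also have $\omega^2\leq\av V\av{VW^2}$, so $\av{VW^2}\geq\omega^{3/2}$. Since $\theta VW=I-W$,
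\begin{equation}\label{eq:VW}
\theta\av{V^2W^2}=\omega-\av{VW^2}\leq\omega\left(1-\sqrt\omega\right).
\end{equation}
Let a dot denote the derivative in $z$, and put $j=-\dot\omega/2=-\langle\dot WV\rangle$. Differentiating~(\ref{eq:W}) gives $-W^{-1}\dot WW^{-1}=\theta V+\theta\eta(\dot W)$. Multiplying by $\dot W$ and taking the trace, we find
\begin{equation}\label{eq:j}
j=\theta^{-1}\|W^{-1/2}\dot WW^{-1/2}\|_2^2+\langle\dot W\eta(\dot W)\rangle\geq\frac{j^2}{\theta\av{V^2W^2}}+\frac{j^2}{\omega}.
\end{equation}
Both terms are bounded by the Cauchy-Schwarz inequality. For the first, it is applied to $W^{-1/2}\dot WW^{-1/2}$ and $W^{1/2}VW^{1/2}$ in the trace inner product. For the second, it is applied to $\dot W$ and $W$ in the form~(\ref{eq:psd}). Combining~(\ref{eq:VW}) and~(\ref{eq:j}) yields
\begin{equation}\label{eq:ode}
-\dot\omega\leq\frac{2\omega\left(1-\sqrt\omega\right)}{2-\sqrt\omega}=-\frac{1}{\zeta'(\omega)},\qquad\zeta(\omega)=\ln\frac{1-\sqrt\omega}{\omega}.
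\end{equation}
Thus $z-\zeta(\omega(z))$ is nondecreasing.

Take any subsequence as in lemma~\ref{l1}. By~(\ref{eq:om}), $z-\zeta(\sigma(z))$ is nondecreasing as well. Now $\zeta(1-t)$ is the function $Z_0(t)$ of the reference pair~(\ref{eq:ref}) with $c=1$. Hence $Z-Z_0$ is nondecreasing, and its covariance with $Z_0$ is nonnegative. Along the subsequence,
\begin{equation}\label{eq:RPfin}
\lim\EE[C]=\VV[Z]-\frac{\pi^2}{3}\geq\Phi(1)+\VV[Z-Z_0].
\end{equation}
This proves~(\ref{eq:RPb}). It also shows that the limit equals $\Phi(1)$ exactly when $Z-Z_0$ is constant.

\medskip\noindent\textit{Step 3: the case of equality.}~~Refine the subsequence so that the following limits exist:
\begin{equation}
\av{\Sigma_A^2}\to k,\qquad\av{\Sigma_A^3}\to k^2+d,\qquad\av{\Sigma_A\eta(\Sigma_A)}\to k^2+d'.
\end{equation}
Here $k\geq1$ and $d=\lim\av{\Sigma_A(\Sigma_A-kI)^2}\geq0$. The Cauchy-Schwarz inequality for~(\ref{eq:psd}), applied to $\Sigma_A$ and $I$, gives $d'\geq0$. It suffices to show that $Z-Z_0$ is constant if and only if $d=0$.

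Iterating $W=I-\theta\eta(W)W$ gives $W=I-\theta\Sigma_A+\theta^2(\Sigma_A^2+\eta(\Sigma_A))+O(\theta^3)$ as $\theta\to0$. The error is uniform in $N$ in operator norm, because $\|\eta(P)\|\leq M\|P\|$. By~(\ref{eq:om}),
\begin{equation}\label{eq:exp}
\sigma=1-2k\theta+\left(5k^2+2d+3d'\right)\theta^2+O(\theta^3).
\end{equation}
If $Z-Z_0$ is constant, then $(1-\sqrt\sigma)/\sigma=k'\theta$ for some $k'>0$, so $\sigma=1-2k'\theta+5k'^2\theta^2+O(\theta^3)$. Comparison with~(\ref{eq:exp}) gives $k'=k$ and $d=0$.

Conversely, suppose $d=0$ and fix $z$. Let $\beta\in(0,1)$ solve $\beta(1+\theta k\beta)=1$, and put $Q=(I+\theta\beta\Sigma_A)^{-1}$ and $P=Q-\beta I$. Then $D(Q)=\theta\eta(P)$. The function $a\mapsto1/(1+\theta\beta a)$ is $\theta$-Lipschitz on $[0,\infty)$ and equals $\beta$ at $a=k$, so $\av{\Sigma_AP^2}\to0$. Since $\widetilde\eta(I)=\Sigma_A$,
\begin{equation}
\|\eta(P)\|_2^2\leq\EE\left[\|Y\|^2\right]\EE\left[\|YP\|_2^2\right]=\EE\left[\|Y\|^2\right]\av{\Sigma_AP^2}\longrightarrow0.
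\end{equation}
By~(\ref{eq:stab}) and~(\ref{eq:om}),
\begin{equation}
\sigma(z)=\lim\theta^{-1}\av{I-Q}=\lim\beta\av{\Sigma_AQ}=\beta^2.
\end{equation}
Hence $\zeta(\sigma(z))=z+\ln k$, and $Z-Z_0$ is constant. This proves proposition~\ref{p3}.

\section{Conclusion and outlook}\label{sec:con}
For filters of bounded norm and large, proportional dimensions, we have shown that the Hilbert-Schmidt capacity is extremal in two ways. It is the minimum over local filters at each slope of the Page curve, and at equal dimensions it is the minimum over reflection positive filters. In both cases only asymptotically flat marginals of the filter attain the minimum. Without a structural assumption, the capacity at the top of the Page curve can be arbitrarily small.

Two questions are left open. The first is to remove the norm bound in~(\ref{eq:bdd}), which would bring in thermal filters of extensive Hamiltonians. The second is suggested by remark~\ref{r2}, where the capacity is small at a point where the Page curve is nearly straight. One may ask whether, for arbitrary filters, the capacity is bounded below by a constant times the absolute curvature of the Page curve.

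\appendix

\section{List of elementary formulas}\label{sec:app}
The function~(\ref{eq:Phi}) and its derivative have the expansions
\begin{eqnarray}
\Phi(c)&=&c-\frac{c^2}{4}-\sum_{k=2}^\infty\frac{2c^k}{k^2(k^2-1)},\label{eq:A1}\\
\Phi'(c)&=&(1-c)\left(1+\sum_{k=1}^\infty\frac{c^k}{(k+1)(k+2)}\right).\label{eq:A2}
\end{eqnarray}
Thus $\Phi$ is concave and increasing on $[0,1]$. The sum in~(\ref{eq:A2}) is at most $c/2$, which gives~(\ref{eq:gam}). Integrating $\Phi'(c)\geq1-c$ gives $\Phi(c)\geq c-c^2/2$.

For the reference pair~(\ref{eq:ref}), we have $Z_0=\ln w-\ln(1-t_0)$ and $\mathrm{d}t_0=(1+c-2cw)\dd w$ on $(0,1)$. The term $\ln w$ has mean $-1-c/2$ and variance $1+c/2-c^2/4$. The term $-\ln(1-t_0)$ has mean and variance one. After an integration by parts, their covariance is
\begin{equation}\label{eq:A3}
-\int_0^1(1-t_0)\ln(1-t_0)\frac{\dd w}{w}=\frac{\pi^2}{6}-1+\frac c4-\sum_{k=2}^\infty\frac{c^k}{k^2(k^2-1)}.
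\end{equation}
Comparing with~(\ref{eq:A1}), we obtain
\begin{equation}\label{eq:A4}
\int_0^1Z_0(t)\dd t=-\frac c2,\qquad\VV[Z_0]=\Phi(c)+\frac{\pi^2}{3}.
\end{equation}

Finally, $-\ln y\geq2(1-y)^2$ on $(0,1]$. Indeed, the difference vanishes at $y=1$ and has derivative $4(1-y)-1/y\leq0$. Together with $-\ln(1-y)\geq y+y^2/2$, this gives
\begin{equation}\label{eq:A5}
\frac{h(y)}{1-y}=-\ln(1-y)-\frac{y\ln y}{1-y}\geq3y-\frac32y^2,\qquad0<y<1.
\end{equation}

\section*{References}
\begin{thebibliography}{99}
\bibitem{Yao10} Yao H and Qi X-L 2010 Entanglement entropy and entanglement spectrum of the Kitaev model {\it Phys. Rev. Lett.} {\bf 105} 080501
\bibitem{Boer19} de Boer J, J\"arvel\"a J and Keski-Vakkuri E 2019 Aspects of capacity of entanglement {\it Phys. Rev. D} {\bf 99} 066012
\bibitem{Wei22} Wei L 2022 Average capacity of quantum entanglement, arXiv:2205.06343
\bibitem{Kawabata21} Kawabata K, Nishioka T, Okuyama Y and Watanabe K 2021 Probing Hawking radiation through capacity of entanglement {\it J. High Energy Phys.} JHEP05(2021)062
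\bibitem{Okuyama21} Okuyama K 2021 Capacity of entanglement in random pure state, arXiv:2103.08909
\bibitem{Page93} Page D N 1993 Average entropy of a subsystem {\it Phys. Rev. Lett.} {\bf 71} 1291
\bibitem{BNP21} Bhattacharjee B, Nandy P and Pathak T 2021 Eigenstate capacity and Page curve in fermionic Gaussian states {\it Phys. Rev. B} {\bf 104} 214306
\bibitem{HW23} Huang Y and Wei L 2023 Entanglement capacity of fermionic Gaussian states, arXiv:2302.02229
\bibitem{Arias26} Arias R 2026 Microcanonical energy sharing and a Page-like curve for the capacity of entanglement, arXiv:2605.19725
\bibitem{Cheng22} Cheng N, Lancien C, Penington G, Walter M and Witteveen F 2022 Random tensor networks with nontrivial links, arXiv:2206.10482
\bibitem{Wang22} Wang J 2022 Beyond islands: A free probabilistic approach, arXiv:2209.10546
\bibitem{KST26} Kusuki Y, Suzuyama K and Tang Y 2026 Entanglement requires fluctuations at conformal interfaces, arXiv:2610.02309
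\bibitem{HRS07} Helton J W, Rashidi Far R and Speicher R 2007 Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints {\it Int. Math. Res. Not.} {\bf 2007} rnm086
\bibitem{PS11} Pastur L and Shcherbina M 2011 {\it Eigenvalue Distribution of Large Random Matrices} (Providence: American Mathematical Society)
\bibitem{AEK19} Ajanki O, Erd\H{o}s L and Kr\"uger T 2019 Quadratic vector equations on complex upper half-plane {\it Mem. Am. Math. Soc.} {\bf 261} no 1261
\bibitem{Voiculescu87} Voiculescu D 1987 Multiplication of certain non-commuting random variables {\it J. Operator Theory} {\bf 18} 223
\bibitem{HM13} Haagerup U and M\"oller S 2013 The law of large numbers for the free multiplicative convolution, in {\it Operator Algebra and Dynamics} (Berlin: Springer)
\bibitem{SS07} Shaked M and Shanthikumar J G 2007 {\it Stochastic Orders} (New York: Springer)
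\bibitem{Osipov10} Osipov V A, Sommers H-J and \.Zyczkowski K 2010 Random Bures mixed states and the distribution of their purity {\it J. Phys. A: Math. Theor.} {\bf 43} 055302
\bibitem{FILS78} Fr\"ohlich J, Israel R, Lieb E H and Simon B 1978 Phase transitions and reflection positivity I {\it Commun. Math. Phys.} {\bf 62} 1
\end{thebibliography}

\end{document}
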